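# A Shortcut for Kac's Walk: Constant-Round Twirling of the Symmetric Subspace with Hadamard Transforms and Constant-Size Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Qin, Schulman, Song, Yao and Zhao showed that $O(\log d+\log(1/\varepsilon))$ steps of the parallel Kac's walk approximate Haar twirling on the symmetric subspace of $(\mathbb C^d)^{\otimes t}$, uniformly in $t$. This bound is optimal for their walk. We show that a small change to the walk removes the $\log d$ term: enlarge its $2\times2$ Haar blocks to a large constant size, and insert Hadamard transforms between steps.

For all sufficiently large $d=2^n$, fourteen rounds of the new walk twirl the symmetric subspace to error $1/d$. This holds for every $t$ and for inputs entangled with an ancilla. Error $\varepsilon$ takes $\Theta(1+\log(1/\varepsilon)/\log d)$ rounds. Fourteen rounds use $O(d)$ real random parameters, which is optimal up to a constant factor. With the original $2\times2$ blocks, we prove the same upper bound for $t\le d^{1.01}$.

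The main tool is a sampling principle for Kipnis–Marchioro–Presutti (KMP) dynamics. For every $\alpha>0$, if a random sample of $d^{1+\alpha}$ particles is close to equilibrium, then two KMP steps with blocks of size $\Theta(1/\alpha)$ bring the whole system close to equilibrium, however many particles it has.

## 1 Introduction

A Haar random unitary on $\mathbb C^d$ has $d^2$ real parameters, and much of quantum pseudorandomness is a search for cheaper substitutes. A substitute $U$ is judged by how well the average action of $U^{\otimes t}$ matches Haar twirling. For small $t$, very few random layers are needed. One permutation, one layer of phases and one Clifford unitary suffice for $t\ll\sqrt d$ [MPSY24]. Alternating phases with Hadamard transforms also works [NHKW17], and three phase layers give tensor-product-expander error at most $9t^4/d$ [DCM26]. Huang, Ramkumar and Wright reach $t=O(d)$ with $O(\log d)$ phase layers and non-explicit fixed unitaries. They also show that no query-efficient random-oracle construction reaches $t=d^{1+\gamma}$ on unrestricted inputs, for any fixed $\gamma>0$ [HRW26].

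On the symmetric subspace, a single efficient ensemble can handle all $t$. The *parallel Kac's walk* applies independent Haar unitaries to pairs of coordinates and then permutes the coordinates at random. It mixes a vector in $O(\log d)$ steps [LQS+24], and a fixed number of vectors in $O(\log^2d)$ steps [CQS+26]. Chen et al. [CLQ+26] identified its action on the symmetric subspace with a parallel version of the KMP process [KMP82]. They deduced that $O(\log d+\log(1/\varepsilon))$ steps twirl this subspace for every $t$, which yields a scalable pseudorandom unitary for non-adaptive symmetric queries. To our knowledge, this is the best published bound that is uniform in $t$.

Each step costs fresh randomness and another round of oracle calls. The logarithm has an obvious source, since the support of a vector at most doubles in a step. A Hadamard transform removes that obstacle, but a second one remains. The KMP analysis shrinks the distance between two configurations by a constant factor per step, and it must make that distance polynomially small before an exact coupling can begin. *Are logarithmically many random layers the price of uniformity in $t$?*

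In this work we show that they are not.

### 1.1 Main Results

Let $K=PW$, where $W$ is block diagonal with independent Haar blocks of size $b$ and $P$ is a uniform permutation matrix. The parallel Kac's walk is the case $b=2$. One *round* of our walk is $K'HK$, where $K'$ is an independent copy of $K$ and $H$ is the $n$-qubit Hadamard transform.

Let $\delta_t(k)$ be the trace distance between $k$ rounds and Haar twirling, maximized over symmetric inputs with an ancilla.

**Theorem 1.1** (Informal version of Theorem 6.1). *Fix a power of two $b\ge2^{16}$. For all sufficiently large $d=2^n$ and all $k\ge1$,*
$$d^{-2k}\ \le\ \sup_{t\ge1}\delta_t(k)\ \le\ d^{-\lfloor k/14\rfloor}.$$
*For $b=2$, the upper bound holds for all $t\le d^{1.01}$.*

The next result shows that the Hadamard transforms are needed and that the randomness cannot be reduced much further.

**Theorem 1.2** (Informal version of Proposition 6.2). *Without Hadamard transforms, the walk with any fixed block size needs $\Omega(\log d+\log(1/\varepsilon))$ steps to reach error $\varepsilon<1/2$ for all $t$. Any smoothly parametrized ensemble that reaches such an error for all $t$ needs at least $2d-2$ real parameters.*

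Fourteen rounds use $28bd$ real parameters, against $\Theta(d\log d)$ for the parallel Kac's walk.

Uniformity in $t$ comes from the following statement, which involves no Hadamard transform.

**Theorem 1.3** (Informal version of Theorem 5.1). *Fix $\alpha\in(0,1]$ and a power of two $b\ge600/\alpha$. Suppose that a random sample of $d^{1+\alpha}$ particles from a larger system is $\varepsilon$-close to equilibrium. Then, after two parallel KMP steps with block size $b$, the whole system is $(2\varepsilon+O(d^{-4}))$-close to equilibrium.*

As an application, the pseudorandom unitary of [CLQ+26] can be built from $O(1+\log^2\zeta/n)$ layers in place of $\Theta(n+\log^2\zeta)$, where $\zeta$ is the security parameter (Section 7).

### 1.2 Proof Overview

Following [CLQ+26], we pass to a Markov chain on occupation numbers and treat small and large $t$ separately. Neither case uses a contraction coupling.

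**Few particles.** Twelve Hadamard transforms make all moments of degree at most $d^{1/10}$ agree with those of a distribution close to equilibrium. We prove this one degree at a time, in the spirit of the representation-by-representation bounds of [HRW26]. A harmonic measure argument of Borwein–Erdélyi type [BE97] then controls the marginals on small sets of sites.

After a random permutation, only the histogram of the configuration matters, and its Fourier coefficients are product tests, as in [GKM15]. One KMP step supplies enough noise to apply the principle that bounded independence plus noise fools products [HLV18]. We use the decomposition of Forbes and Kelley [FK18].

**Many particles.** We simulate the output of two KMP steps from a small sample of the input. The first step splits the total of each block into shares, and the second merges shares from different blocks. This resembles the split-and-mix protocol of [IKOS06].

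We first simulate noisy observations of the shares. Their law depends smoothly on the block totals, so unbiased estimates of a Taylor polynomial suffice, an idea familiar from Bernoulli factories [NP05]. Given the observations, the shares form a discrete Gaussian on the edges of an expander. The merged totals then carry enough Gaussian noise to absorb our uncertainty about the input. This last step uses techniques from lattice cryptography [MR07, Pei10, AGHS13].

### 1.3 Discussion and Future Work

- We do not know whether Theorem 1.1 holds for $b=2$ and all $t$. Large blocks keep every block total away from zero and make the merging graph an expander. A block of constant size is a product of constantly many $2\times2$ gates, but these are not independent Haar gates.
- The constants $14$ and $2^{16}$ are not optimized. The smallest sufficient number of rounds is open.

**Organization.** Section 2 collects notation and standard facts, and Section 3 defines the particle chain. Sections 4 and 5 treat few and many particles. Section 6 proves the main theorem and the lower bounds, and Section 7 gives the application.

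## 2 Preliminaries

**Conventions.** Throughout, $d=2^n$ is sufficiently large. Implied constants may depend on $b$ and $\alpha$, but never on $t$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(d^{-C})$ for every fixed $C$. We write $\varphi_w$ for the density of $\mathcal N(0,w^2)$. Markov kernels act on distributions from the right, so products are read from left to right.

**Configurations.** Let $\Delta_t=\{r\in\mathbb N^d:\sum_ir_i=t\}$, where $\mathbb N$ includes $0$, and let $\pi=\pi_t$ be uniform on $\Delta_t$. We view $r$ as placing $t$ particles on $d$ sites. The Dicke state $|D_r\rangle$ is the normalized sum of all strings in $[d]^t$ with multiplicities $r$. These states form an orthonormal basis of the symmetric subspace $\vee^t\mathbb C^d$.

The first fact follows by counting compositions.

**Fact 2.1.** *Let $x$ be uniform on $\{x\in\mathbb N^D:\sum x_i=s\}$, with $s\ge1$. Any $j<D$ coordinates take prescribed values with probability at most $(D/s)^j$. Also, $\Pr[x_1\ge a]\le(s/(s+D-1))^a$.*

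**Fact 2.2** (Gaussian sums; cf. [MR07]). *Let $\mathcal L$ be a lattice of rank $N\le d$ with a basis of vectors of length at most $\log d$. If $w\ge d^{c}$ for a constant $c>0$, then for every $x_0$,*
$$\sum_{x\in\mathcal L}e^{-\|x-x_0\|^2/2w^2}=(1\pm\mathrm{negl})\,\frac{(2\pi w^2)^{N/2}}{\operatorname{covol}\mathcal L}\,e^{-\operatorname{dist}(x_0,\operatorname{span}\mathcal L)^2/2w^2}.$$

To see this, use Gram–Schmidt coordinates and sum over one basis coefficient at a time. By Poisson summation, each one-dimensional sum equals its integral up to relative error $3e^{-2\pi^2w^2/\log^2d}$.

**Fact 2.3** (Cheeger's inequality; see [HLW06]). *Suppose that a multigraph on $m$ vertices has maximum degree $D$, and that every set $S$ with $|S|\le m/2$ has at least $c|S|$ boundary edges. Then its Laplacian has spectral gap at least $c^2/(2D)$, and its diameter is $O((D/c)\log m)$.*

## 3 From the Interleaved Walk to a Particle Chain

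Let $b<d$ be a power of two with $b\ge2$, and divide the sites into $m=d/b$ consecutive blocks. Let $U$ be the product of $k$ independent rounds $K'HK$. Write $\Phi^{t,k}$ for the twirl by $U^{\otimes t}$, and define
$$\delta_t(k)=\tfrac12\sup_\chi\big\|\big((\Phi^{t,k}-\Phi^t_{\mathsf{Haar}})\otimes\mathrm{id}\big)(\chi)\big\|_1 .$$
The supremum is over states $\chi$ on $\vee^t\mathbb C^d$ and an arbitrary ancilla.

**Definition 3.1.** We use the following kernels on $\Delta_t$.

- $\mathsf B$ resamples each block uniformly among the configurations with the same block total.
- $\mathsf P$ permutes the sites uniformly at random.
- $\mathsf H(r,r')=|\langle D_{r'}|H^{\otimes t}|D_r\rangle|^2$.

All three are symmetric stochastic matrices. Set $M=\mathsf{BPHBP}$.

The next lemma adapts the reduction of [CLQ+26].

**Lemma 3.2.** *For $k\ge1$, we have $\delta_t(k)=\max_r\|M^k(r,\cdot)-\pi\|_{\mathrm{TV}}$.*

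*Proof.* The law of $K$ is invariant under multiplication by diagonal unitaries on either side. Its twirl therefore dephases both input and output in the Dicke basis.

The Dicke states with block totals $s_1,\dots,s_m$ span $\bigotimes_i\vee^{s_i}\mathbb C^b$, which is irreducible under $\mathrm U(b)^m$. By Schur's lemma, $K$ acts on diagonal states as $\mathsf{BP}$. Between two dephasings, $H$ acts as $\mathsf H$.

Put $\chi_r=\langle D_r|\chi|D_r\rangle$. The difference of the two output states is
$$\sum_{r,r'}\big(M^k(r,r')-\pi(r')\big)\,|D_{r'}\rangle\langle D_{r'}|\otimes\chi_r .$$
The operators $\chi_r$ are positive and their traces sum to one, which gives the upper bound. A Dicke input attains it. ∎

For $\ell\le t$, let $\mathsf S_\ell$ be the kernel that keeps $\ell$ uniformly chosen particles:
$$\mathsf S_\ell(r,r')=\prod_i\binom{r_i}{r'_i}\Big/\binom t\ell .$$

**Lemma 3.3.** *Each of $\mathsf B,\mathsf P,\mathsf H$ commutes with sampling: applying it to $t$ particles and then sampling is the same as sampling and then applying it to $\ell$ particles. Also, $\pi_t\mathsf S_\ell=\pi_\ell$.*

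*Proof.* Each kernel is an average, over unitaries $V$, of the operation that measures $V^{\otimes t}|D_r\rangle$ in the computational basis. The measured string is exchangeable, so its first $\ell$ letters form a uniform sample. The reduced state of $|D_r\rangle$ on these letters is $\sum_{r'}\mathsf S_\ell(r,r')|D_{r'}\rangle\langle D_{r'}|$. This proves the first claim. Taking $V$ to be Haar random proves the second. ∎

## 4 Mixing with Few Particles

Put $v=d^{1/100}$ and $L=\lfloor v^{10}\rfloor$. This section proves the following bound for every block size, including $b=2$.

**Proposition 4.1.** *For $t\le dv$ and every $r\in\Delta_t$,*
$$\|(M^{12}\mathsf{BP})(r,\cdot)-\pi\|_{\mathrm{TV}}\le2d^{-2}.$$

### 4.1 Matching Moments with Hadamard Transforms

For $\ell\le t$, let $\mathcal P_\ell\subseteq L^2(\pi)$ be the space of polynomials of degree at most $\ell$ on $\Delta_t$. Equivalently, $\mathcal P_\ell=\{\mathsf S_\ell\phi:\phi\in\mathbb R^{\Delta_\ell}\}$. Let $\mathcal V_\ell$ be the orthogonal complement of $\mathcal P_{\ell-1}$ in $\mathcal P_\ell$.

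By Lemma 3.3, our three kernels preserve each $\mathcal P_\ell$. Since they are symmetric, they also preserve each $\mathcal V_\ell$.

**Lemma 4.2.** *Every $f\in\mathcal P_\ell$ satisfies $\|f\|_\infty\le d^\ell\|f\|_{L^2(\pi)}$.*

*Proof.* Consider the compressions to $\vee^t\mathbb C^d$ of the operators that act on the first $\ell$ tensor factors. They form a space of dimension $N\le d^{2\ell}$. This space is invariant under conjugation by $\mathrm U(d)$ and contains the diagonal operator $f$.

Choose an orthonormal basis $A_1,\dots,A_N$ for the normalized Hilbert–Schmidt inner product, with $A_1=f/\|f\|_{L^2(\pi)}$. The sum $\sum_jA_j^\dagger A_j$ does not depend on the basis, so it commutes with $\mathrm U(d)$. By Schur's lemma it equals $NI$. Hence $\|A_1\|^2\le N$. ∎

**Lemma 4.3.** *Let $A=\mathsf{PHBP}$. Then $A$ vanishes on $\mathcal V_1$. For $2\le\ell\le\min(t,L)$, its norm on $\mathcal V_\ell$ is at most $d^{-\ell/4}$.*

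*Proof.* The kernel $\mathsf P$ projects onto symmetric functions, and a symmetric linear function is constant on $\Delta_t$. This proves the first claim.

The map $\mathsf S_\ell$ induces a surjection from $\mathcal P_\ell/\mathcal P_{\ell-1}$ for $\ell$ particles to the same quotient for $t$ particles. It intertwines the two actions of $AA^{\mathsf T}$. So it suffices to treat $t=\ell$. We use counting measure on $\Delta_\ell$.

Let $\phi\in\mathcal V_\ell$ be symmetric with $\|\phi\|_2=1$. Orthogonality to $\mathcal P_{\ell-1}$ means that
$$\sum_i(r_i+1)\,\phi(r+e_i)=0\qquad\text{for every }r\in\Delta_{\ell-1}.\tag{1}$$
Let $a_p$ be the maximum of $|\phi|$ over configurations with $p$ occupied sites. Such a configuration has at least $\binom dp$ distinct permutations. Hence, for $p\le\ell/2$,
$$\binom dpa_p\le\binom dp^{1/2}\le d^{\ell/4}.$$

If $p>\ell/2$, some site holds exactly one particle. Remove that particle and apply (1). The empty sites, of which there are at least $d/2$, all contribute the same value. The occupied sites have total coefficient at most $2\ell$. Thus $a_p\le(4\ell/d)a_{p-1}$, and so $\binom dpa_p\le8\binom d{p-1}a_{p-1}$.

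There are $\binom dp\binom{\ell-1}{p-1}$ configurations with $p$ occupied sites. Summing over $p$ gives $\|\phi\|_1\le16^\ell d^{\ell/4}$.

Every entry of $\mathsf H$, and hence of $\mathsf{HB}$, is at most $(\ell!)^2d^{-\ell}$. For two such functions $\phi,\phi'$, we obtain
$$|\langle\phi,\mathsf{HB}\phi'\rangle|\le(256\,\ell^2d^{-1/2})^\ell\le d^{-\ell/4},$$
because $\ell\le d^{1/10}$. ∎

Call $(\mu,\nu)$ a *matched pair* if $\mu$ and $\nu$ are distributions on $\Delta_t$ that agree on all polynomials of degree at most $L$, and $|\nu/\pi-1|\le2d^{-2}$ pointwise. Applying any of our kernels to both members preserves this property.

**Corollary 4.4.** *For every $r$, the distribution $\mu=M^{12}(r,\cdot)$ belongs to a matched pair $(\mu,\nu)$.*

*Proof.* By Lemma 4.2 and duality, the $\mathcal V_\ell$-component of the density of a point mass has $L^2$ norm at most $d^\ell$. Let $g_\ell$ be the $\mathcal V_\ell$-component of $\mu/\pi$.

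Since $M=\mathsf BA$, Lemma 4.3 gives $g_1=0$ and $\|g_\ell\|_2\le d^{-2\ell}$ for $2\le\ell\le\min(t,L)$. Lemma 4.2 then gives $\|g_\ell\|_\infty\le d^{-\ell}$. Take $\nu=\big(1+\sum_{\ell=2}^{\min(t,L)}g_\ell\big)\pi$. ∎

### 4.2 From Moments to Marginals

**Lemma 4.5.** *Let $t\le dv$, and let $(\mu,\nu)$ be a matched pair. On any set $I$ of at most $v^7$ sites, the marginals of $\mu$ and $\nu$ are within $e^{-\Omega(v^8)}$ in total variation.*

*Proof.* Let $X=\sum_{i\in I}r_i$. Since $\pi_t\mathsf S_j=\pi_j$,
$$\mathbb E_\pi\binom Xj=\binom tj\binom{|I|+j-1}j\Big/\binom{d+j-1}j\le2^{|I|}(2v)^j .$$
Hence, under both $\mu$ and $\nu$,
$$\mathbb E\binom Xj\le2^{|I|+1}(2v)^j\qquad\text{for }j\le L.\tag{2}$$

Define $G(w)=(\mathbb E_\mu-\mathbb E_\nu)\prod_{i\in I}w_i^{r_i}$. On the closed unit polydisc, $|G|\le2$. We use the identity
$$\prod_{j=1}^X(1+\epsilon_j)=\sum_{|J|<L}\prod_{j\in J}\epsilon_j+\sum_{|J|=L}\ \prod_{j\in J}\epsilon_j\prod_{j>\max J}(1+\epsilon_j),$$
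where the factors $1+\epsilon_j$ list each $w_i$ exactly $r_i$ times. The first sum is a polynomial in $r$ of degree less than $L$, so it does not contribute to $G$. If $w$ is in the polydisc and $|w_i-1|\le1/(4v)$ for all $i$, then (2) gives $|G(w)|\le2^{|I|+2-L}$.

Now fix $a$ with $|a_i|=1/2$ for all $i$. Choose disc automorphisms $\psi_i$ with $\psi_i(0)=a_i$ and $\psi_i(1)=1$. They satisfy $|\psi_i'|\le3$. The function $\log|G((\psi_i(\zeta))_i)|$ is subharmonic. It is at most $\log2$ on the unit circle, and at most $-L/2$ on the arc $|\arg\zeta|\le1/(12v)$. Evaluating at $\zeta=0$ gives $|G(a)|\le e^{-cv^9}$ for a constant $c\in(0,1)$.

By Cauchy's formula, the two probabilities of any value $x\in\mathbb N^I$ differ by at most $2^{\sum x_i}e^{-cv^9}$. Put $X_0=\lfloor cv^9/4\rfloor$. The values with $\sum x_i\le X_0$ contribute at most $2^{|I|}4^{X_0}e^{-cv^9}$ in total. Finally, (2) with $j=\lfloor X_0/(4v)\rfloor$ gives $\Pr[X>X_0]\le2^{|I|+1-j}$ under both distributions. ∎

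### 4.3 From Marginals to Total Variation

Let $\mathsf B_2$ be the kernel $\mathsf B$ with block size two.

**Lemma 4.6.** *Let $t\le dv$, and let $(\mu,\nu)$ be a matched pair. For every $f:\mathbb N\to\mathbb C$ with $|f|\equiv1$,*
$$\Big|(\mathbb E_{\mu\mathsf B_2}-\mathbb E_{\nu\mathsf B_2})\prod_{i=1}^df(r_i)\Big|\le e^{-\Omega(v^4)}.$$

*Proof.* Let $p(x)=(1-z)z^x$ with $z=t/(t+d)$. Then $\pi$ is $p^{\otimes d}$ conditioned on $\Delta_t$. Since $t$ is a mode of $\mathrm{Bin}(t+d,z)$,
$$p^{\otimes d}(\Delta_t)\ge\frac d{(t+d)(t+d+1)}\ge d^{-2}.$$
Thus $\nu\le2d^2p^{\otimes d}$.

Let $x,y\sim p$ be independent, and put
$$F(s)=\frac1{s+1}\sum_{j=0}^sf(j)f(s-j)=\mathbb E[f(x)f(y)\mid x+y=s].$$
If $s_1,\dots,s_{d/2}$ are the pair totals, we must compare the expectations of $\prod_jF(s_j)$ under $\mu$ and $\nu$. Write $V=1-\mathbb E|F(x+y)|^2$.

**Damping.** The quantity $V$ is the expected conditional variance of $f(x)f(y)$ given $x+y$. For each fixed total, the sum of squared differences of adjacent values is at most four times the sum of squared deviations from the mean. With $q(x)=f(x+1)/f(x)$, this gives
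$$4V\ge\mathbb E\big[\mathbf 1_{y\ge1}|f(x+1)f(y-1)-f(x)f(y)|^2\big]=z\,\mathbb E|q(x)-q(y)|^2 .$$
So some unit complex number $\omega$ satisfies $z\|q-\omega\|_{L^2(p)}^2\le4V$.

Replace $f(x)$ by $f(x)\omega^{-x}/f(0)$. This leaves $V$ unchanged, and multiplies $\prod_if(r_i)$ by a unit constant on $\Delta_t$. We may therefore assume $\omega=f(0)=1$. Writing $f(x)-1$ as a sum of increments gives
$$\|f-1\|_{L^2(p)}\le\sum_{j\ge1}z^{j/2}\|q-1\|_{L^2(p)}\le\frac{2\sqrt V}{1-\sqrt z}\le8v\sqrt V.$$
It follows that $\operatorname{Var}F\le\mathbb E|f(x)f(y)-1|^2\le256v^2V$. With $a=\mathbb EF$ and $\theta=1+1/(256v^2)$, we conclude that
$$|a|^2+\theta\operatorname{Var}F\le1.\tag{3}$$

**Decomposition.** Put $\kappa=\lceil v^6\rceil$ and $F_J=\prod_{j\in J}(F(s_j)-a)$. Then
$$\prod_jF(s_j)=\sum_{|J|<\kappa}a^{d/2-|J|}F_J+\sum_jZ_j\prod_{i>j}F(s_i),\qquad Z_j=\sum_{\substack{|J|=\kappa\\ \max J=j}}a^{j-\kappa}F_J .$$
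The functions $F_J$ are orthogonal under $p^{\otimes d}$. By (3),
$$\mathbb E_{p^{\otimes d}}|Z_j|^2\le\theta^{-\kappa}\big(|a|^2+\theta\operatorname{Var}F\big)^j\le e^{-\Omega(v^4)}.$$
The same bound holds under $\nu$, after adjusting the constant.

The first sum in the decomposition, and each $|Z_j|^2$, is a sum of at most $d^{2\kappa}$ terms. Each term is bounded by $4^\kappa$ and depends on at most $4\kappa$ sites. By Lemma 4.5, the expectations of these sums under $\mu$ and $\nu$ differ by $e^{-\Omega(v^8)}$.

In particular, $\mathbb E|Z_j|\le e^{-\Omega(v^4)}$ under both distributions. Since $|F|\le1$, the lemma follows. ∎

*Proof of Proposition 4.1.* By Corollary 4.4, $\mu=(M^{12}\mathsf B)(r,\cdot)$ belongs to a matched pair $(\mu,\nu)$. Since $\mathsf B=\mathsf B\mathsf B_2$, the distribution in the proposition is $\mu\mathsf B_2\mathsf P$.

Let $N=\lceil v^2\rceil$. For $0\le x\le N$, let $h_x$ count the sites holding exactly $x$ particles. View $h$ as an element of $\mathbb Z_{d+1}^{N+1}$. Every character of this group is a product test as in Lemma 4.6. By Fourier inversion, the laws of $h$ under $\mu\mathsf B_2$ and $\nu\mathsf B_2$ are within
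$$(d+1)^{N+1}e^{-\Omega(v^4)}=\mathrm{negl}.$$

When $\sum_xh_x=d$, the vector $h$ determines the configuration up to permutation. By Fact 2.1, this event fails with negligible probability under $\nu\mathsf B_2\le2\pi$. Hence $\mu\mathsf B_2\mathsf P$ and $\nu\mathsf B_2\mathsf P$ are negligibly close. The latter is within $d^{-2}$ of $\pi$. ∎

## 5 From Few Particles to Many

**Theorem 5.1.** *Fix $\alpha\in(0,1]$ and a power of two $b\ge600/\alpha$. Let $t>d^{1+\alpha}$ and $\ell=\lfloor d^{1+\alpha}\rfloor$. Every distribution $\mu$ on $\Delta_t$ satisfies*
$$\|\mu\mathsf{BPB}-\pi_t\|_{\mathrm{TV}}\le2\,\|\mu\mathsf S_\ell-\pi_\ell\|_{\mathrm{TV}}+O(d^{-4}).$$

Put $u=d^{\alpha/15}$ and $\rho=t/d$. Then $\rho>u^{15}$ and $u^{-b/8}\le d^{-5}$. We use the scales
$$T=\rho u^{-2},\qquad\sigma=\rho u^{-3},\qquad\tau=\rho u^{-4},\qquad h=\rho u^{-5}.$$
A block total is *balanced* if it lies in $[\rho/u,\rho u]$, and *moderate* if it lies in $[\rho/(4u),4\rho u]$.

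### 5.1 Noisy Records of a Block

Consider a block with total $s$. The kernel $\mathsf B$ splits it into shares $x\in\mathbb N^b$, chosen uniformly among $N(s)=\binom{s+b-1}{b-1}$ possibilities. Let $g$ and $g_1,\dots,g_b$ be independent standard Gaussians.

Call site $a$ *heavy* if $x_a+\sigma g_a\ge T$, and in that case put $c_a=x_a+\sigma g_a$. Otherwise call it *light* and put $c_a=x_a$. Let $\Gamma$ be the set of heavy sites, let $C=\sum_ac_a$, and let $z=s+\tau g$.

The *record* of the block is $(\Gamma,c,z)$. Its law is denoted by $\mathcal R_s$. Given $s$ and the record, the heavy shares have weights
$$\prod_{a\in\Gamma}\varphi_\sigma(x_a-c_a)\qquad\text{on}\qquad\Big\{x\in\mathbb N^\Gamma:\sum_{a\in\Gamma}x_a=s-\sum_{a\notin\Gamma}c_a\Big\}.\tag{4}$$

**Lemma 5.2.**

1. *If all block totals are moderate, then any fixed set of $b/8$ sites is entirely light with probability $O(d^{-5})$. The sites may lie in different blocks.*
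2. *Suppose that a record has $|\Gamma|\ge7b/8$ and $|s-C|\le2\sigma u^{1/4}$. Replacing $\mathbb N^\Gamma$ by $\mathbb Z^\Gamma$ in (4) changes the total weight by a factor $1+\mathrm{negl}$. That weight equals $(1\pm\mathrm{negl})\varphi_{\sigma\sqrt{|\Gamma|}}(s-C)$.*

*Proof.* Except with negligible probability, every light site has $x_a\le2T$. By Fact 2.1, any $j<b$ given shares of one block are all this small with probability $O(u^{-j})$. The blocks are independent, which proves the first claim.

For the second claim, Fact 2.2 evaluates the sum over $\mathbb Z^\Gamma$. On the hyperplane in (4), the Gaussian is centered at a point whose coordinates are all at least $T/2$. A point with a negative coordinate is thus at distance at least $u\sigma/2$ from the center. Comparing with the sum at width $\sqrt2\sigma$ shows that such points carry a fraction $O(e^{-u^2/16})$ of the weight. ∎

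### 5.2 Simulating the Records from a Sample

Put $\eta=u^{13}/\rho$. Mark particles in stages $0,1,\dots,b$. In each stage, every unmarked particle is marked independently with probability $\eta$. The *sample* lists the number of particles marked at each site in each stage.

**Lemma 5.3.** *There is a randomized map from the sample in one block to records with the following property. If the block has a balanced total $s$, the output law is within $O(d^{-5})$ of $\mathcal R_s$. The map does not depend on $s$.*

*Proof.* Let $k_j$ be the number of particles of the block marked in stage $j$, and put
$$\hat s_j=k_0+\dots+k_{j-1}+k_j/\eta .$$
Conditional on the earlier stages, $\hat s_j$ has mean $s$. Also, $k_j$ is binomial with mean at most $u^{14}$. For every fixed $p$, we therefore have the conditional moment bound
$$\mathbb E|\hat s_j-s|^p=O\big((h/u)^p\big).\tag{5}$$
Put $\tilde s=\lfloor\hat s_0\rfloor$. Except with negligible probability, $|s-\tilde s|\le h$, and then $\tilde s$ is moderate. Condition on such a value of $k_0$.

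**A polynomial approximation.** Let $\Omega$ be the set of records with
$$|\Gamma|\ge7b/8,\qquad|\tilde s-C|\le\sigma u^{1/4},\qquad|\tilde s-z|\le\tau u^{1/4}.$$
By Lemma 5.2(1) and Gaussian tail bounds, $\Omega$ has probability $1-O(d^{-5})$ under both $\mathcal R_s$ and $\mathcal R_{\tilde s}$.

The density of a record is the total weight in (4), times $\varphi_\tau(z-s)/N(s)$, times a factor that does not depend on $s$. By Lemma 5.2(2), the likelihood ratio $d\mathcal R_s/d\mathcal R_{\tilde s}$ on $\Omega$ equals $(1\pm\mathrm{negl})\Psi(s)$, where
$$\Psi(s)=\frac{N(\tilde s)}{N(s)}\cdot\frac{\varphi_{\sigma\sqrt{|\Gamma|}}(s-C)}{\varphi_{\sigma\sqrt{|\Gamma|}}(\tilde s-C)}\cdot\frac{\varphi_\tau(s-z)}{\varphi_\tau(\tilde s-z)}.$$

Put $\Lambda=\tau u^{-1/4}$. On the complex disc $|s-\tilde s|\le\Lambda$, the function $\Psi$ is analytic and $O(1)$. Let $\xi=(s-\tilde s)/\Lambda$, so that $|\xi|\le u^{-3/4}$ at the true value of $s$. Let $\widetilde{\mathcal R}$ be $\mathcal R_{\tilde s}$ conditioned on $\Omega$. Cauchy's estimates give real functions $a_1,\dots,a_b$ of the record, bounded by $O(1)$ and determined by $\tilde s$, such that
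$$\Big\|\mathcal R_s-\Big(1+\sum_{j=1}^ba_j\xi^j\Big)\widetilde{\mathcal R}\Big\|_1=O(d^{-5}).\tag{6}$$
Comparing total masses shows that $\sum_j\xi^j\int a_j\,d\widetilde{\mathcal R}=O(d^{-5})$. So (6) still holds after centering each $a_j$ under $\widetilde{\mathcal R}$.

**The simulator.** If $\tilde s$ is moderate and $|\hat s_i-\tilde s|\le2h$ for all $i\ge1$, draw the record from
$$\Big(1+\sum_{j=1}^ba_j\prod_{i=1}^j\frac{\hat s_i-\tilde s}\Lambda\Big)\widetilde{\mathcal R}.\tag{7}$$
This is a probability measure, because each factor in the product is $o(1)$ and each $a_j$ is centered. Otherwise, output an arbitrary record.

Given $k_0$, the $j$-th product in (7) has expectation exactly $\xi^j$. By (5), the exceptional event has negligible probability and the products have bounded second moments. By Cauchy–Schwarz, the output law is negligibly close in $L^1$ to the signed measure in (6). ∎

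### 5.3 Simulating the Output from the Records

The permutation $\mathsf P$ sends each site $a$ of an *old* block to a *new* block $\beta(a)$. Call it *expanding* if, for every set $S$ of $k$ new blocks with $1\le k\le m/2$, fewer than $\lceil3k/4\rceil$ old blocks send at least $7b/8$ of their sites into $S$.

**Lemma 5.4.** *A uniform permutation is expanding with probability $1-O(d^{-9})$.*

*Proof.* Fix $S$ and a set of $\lceil3k/4\rceil$ old blocks. We have $\binom b{b/8}\le2^{5b/8}\le(m/k)^{5b/8}$. So all these blocks send $7b/8$ sites into $S$ with probability at most
$$\Big[\binom b{b/8}(k/m)^{7b/8}\Big]^{\lceil3k/4\rceil}\le(k/m)^{3bk/16}.$$
There are at most $\binom mk^2\le(m/k)^{5k}$ choices of the two sets. The union bound is at most $\sum_{k\le m/2}(k/m)^{10k}=O(m^{-9})$. ∎

**Lemma 5.5.** *There is a randomized map from the records of all blocks to $\mathbb Z^m$ with the following property. If all the old totals $s=(s_1,\dots,s_m)$ are balanced, the output law is within $O(d^{-4})$ of the law of the new block totals after $\mathsf{BP}$. The map depends on $t$ but not otherwise on $s$.*

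*Proof.* The simulator draws the permutation itself. By Lemmas 5.2 and 5.4, the following conditions hold with probability $1-O(d^{-4})$:

- the permutation is expanding;
- every old block and every new block has fewer than $b/8$ light sites;
- every old block satisfies $|s_i-C_i|\le2\sigma u^{1/4}$.

Condition on a permutation and on values of $(\Gamma,c)$ that satisfy these conditions. From now on, $\Gamma$ denotes the set of all heavy sites. The vector $z$ still has law $\mathcal N(s,\tau^2I)$.

**Expansion.** Form a multigraph on the new blocks by joining $\beta(a)$ and $\beta(a')$ whenever $a$ and $a'$ are heavy sites of the same old block. Its maximum degree is at most $b^2$.

Let $S$ be a set of $k\le m/2$ new blocks. It receives more than $7bk/8$ heavy sites. Suppose that fewer than $k/8$ old blocks send heavy sites both into and out of $S$. Then more than $3k/4$ old blocks send all their heavy sites into $S$, which is impossible for an expanding permutation. Hence $S$ has at least $k/8$ boundary edges. By Fact 2.3, the graph has a constant spectral gap and diameter $O(\log d)$.

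Let $A_0,A_1:\mathbb R^\Gamma\to\mathbb R^m$ sum the heavy coordinates over old and new blocks, respectively. Let $\Pi$ be the orthogonal projection onto $\ker A_0$, and put $Q=A_1\Pi A_1^{\mathsf T}$. If $\Gamma_i$ is the set of heavy sites in old block $i$, then
$$\phi^{\mathsf T}Q\phi=\sum_i\frac1{|\Gamma_i|}\sum_{\{a,a'\}\subseteq\Gamma_i}\big(\phi_{\beta(a)}-\phi_{\beta(a')}\big)^2 .$$
Therefore $Q\mathbf 1=0$ and $Q\succeq\gamma J$, where $\gamma>0$ is a constant and $J$ projects onto the vectors of sum zero.

**The true output.** By Lemma 5.2(2), at negligible cost we may let the heavy shares $x$ range over $\mathbb Z^\Gamma$. Let $x^*$ be the orthogonal projection of $c_\Gamma$ onto the affine space defined by the old totals. On the integer points of that space, $x$ has weights $e^{-\|x-x^*\|^2/2\sigma^2}$.

Let $y^*$ be the vector of new totals produced by $x^*$ and the light shares. Its entries sum to $t$. It is an affine function of $s$, determined by the permutation and $(\Gamma,c)$. Its linear part is $E=A_1A_0^+$, where $+$ denotes the pseudoinverse, and $\|E\|\le\sqrt b$.

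View $\Gamma$ as the edge set of a bipartite graph between old and new blocks. This graph is connected and has diameter $O(\log d)$. Hence every $y\in\mathbb Z^m$ with sum $t$ arises from some integer $x$. The solutions form a coset of the lattice
$$\mathbb Z^\Gamma\cap\ker A_0\cap\ker A_1 .$$
The fundamental cycles of a breadth-first spanning tree, with alternating signs, form a basis of this lattice. Their Euclidean lengths are $O(\sqrt{\log d})$.

Over real solutions $x$, the minimum of $\|x-x^*\|^2$ is $(y-y^*)^{\mathsf T}Q^+(y-y^*)$. Fact 2.2 now shows that the new totals have law
$$\Pr[y]\ \propto\ (1\pm\mathrm{negl})\exp\Big(-\frac{(y-y^*)^{\mathsf T}Q^+(y-y^*)}{2\sigma^2}\Big),\qquad y\in\mathbb Z^m,\quad\sum_jy_j=t.\tag{8}$$

**The simulated output.** Evaluate the affine function $y^*$ at $z$ in place of $s$, and project the result orthogonally onto the hyperplane $\sum_jy_j=t$. This gives a Gaussian vector with mean $y^*$ and covariance $\tau^2JEE^{\mathsf T}J$.

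Add an independent centered Gaussian with covariance
$$\sigma^2Q-\tau^2JEE^{\mathsf T}J-\tau^2J .$$
This matrix is positive semidefinite because $\sigma/\tau=u$ is large. The result is a vector $w\sim\mathcal N(y^*,\sigma^2Q-\tau^2J)$.

Finally, output an integer vector $y$ of sum $t$ with probability proportional to $e^{-\|y-w\|^2/2\tau^2}$. By Fact 2.2, the normalizing constant does not depend on $w$, up to a factor $1\pm\mathrm{negl}$. Integrating over $w$ convolves two Gaussians whose covariances sum to $\sigma^2Q$. So the simulated output also satisfies (8), and the two laws are negligibly close. ∎

### 5.4 Proof of Theorem 5.1

Write $\epsilon=\|\mu\mathsf S_\ell-\pi_\ell\|_{\mathrm{TV}}$. The expected number of marked particles is $O(du^{13})$, so at most $\ell$ particles are marked except with negligible probability. The law of the numbers marked in each stage depends only on $t$. Given these numbers, the marked particles are chosen uniformly. Hence the laws of the sample under $\mu$ and $\pi$ are within $\epsilon+\mathrm{negl}$.

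We next check that the block totals are balanced. Consider the test that $\hat s_0\in[2\rho/u,\rho u/2]$ in every block. By Fact 2.1, under $\pi$ all totals lie in $[4\rho/u,\rho u/4]$ with probability $1-O(d^{-4})$. By Chernoff's bound, the test then passes except with negligible probability. The same bound shows that a configuration with an unbalanced total passes with negligible probability. Therefore
$$\mu(\text{some total is unbalanced})\le\epsilon+O(d^{-4}).$$

Apply Lemma 5.3 independently in each block, then apply Lemma 5.5, and then split each new total uniformly within its block. (If a simulated total is negative, output any configuration.) This defines a single randomized map from samples to $\Delta_t$. For every configuration $r$ with balanced totals, its output is within $O(d^{-4})$ of $(\mathsf{BPB})(r,\cdot)$.

The output of this map is thus within $\epsilon+O(d^{-4})$ of $\mu\mathsf{BPB}$ when the input has law $\mu$. It is within $O(d^{-4})$ of $\pi\mathsf{BPB}=\pi$ when the input has law $\pi$. The two outputs are within $\epsilon+\mathrm{negl}$ of each other, and the triangle inequality completes the proof. ∎

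## 6 Convergence of the Channel and Lower Bounds

**Theorem 6.1.** *Fix a power of two $b\ge2$. For all sufficiently large $d=2^n$ and all $k\ge1$:*

1. *if $b\ge2^{16}$, then $\delta_t(k)\le d^{-\lfloor k/14\rfloor}$ for every $t$;*
2. *for every such $b$, we have $\delta_t(k)\le d^{-\lfloor k/13\rfloor}$ whenever $t\le d^{1.01}$;*
3. *for every such $b$, we have $\delta_2(k)\ge d^{-2k}$.*

*Proof.* We use Lemma 3.2 throughout. Recall also that a worst-case distance $\delta$ after $j$ steps implies a worst-case distance at most $(2\delta)^{\lfloor k/j\rfloor}$ after $k$ steps [LP17, Section 4.4].

For $t\le d^{1.01}$, Proposition 4.1 gives $\delta_t(13)\le2d^{-2}$. This proves (2), and also (1) in this range.

For $t>d^{1.01}$, write
$$M^{14}=(M^{12}\mathsf{BPH})\,(\mathsf{BPB})\,(\mathsf{PHBP}),$$
and put $\mu=(M^{12}\mathsf{BPH})(r,\cdot)$. By Lemma 3.3 and Proposition 4.1, a sample of $\lfloor d^{1.01}\rfloor$ particles from $\mu$ is within $2d^{-2}$ of uniform. Theorem 5.1 with $\alpha=1/100$ gives $\delta_t(14)\le5d^{-2}$, which proves (1).

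For (3), take $t=2$. The symmetric functions of mean zero are the multiples of
$$\phi(r)=\mathbf 1[\text{both particles share a site}]-\frac2{d+1}.$$
Two particles at one site remain together with probability $2/(b+1)$ under $\mathsf B$, and with probability $\frac bd\cdot\frac2{b+1}$ under $\mathsf{HB}$. Hence $\phi$ is an eigenfunction of $\mathsf{PBP}$ and of $\mathsf{PHBP}$, with respective eigenvalues
$$\lambda=\frac{2(d-b)}{(b+1)(d-1)}\ge\frac1{b+1}\qquad\text{and}\qquad-\frac\lambda d.$$
Since $\mathsf PM^k=(\mathsf{PBP}\cdot\mathsf{PHBP})^k$, starting with both particles at a uniformly random site gives
$$\delta_2(k)\ge\frac{d-1}{d+1}\Big(\frac{\lambda^2}d\Big)^k\ge d^{-2k}.\qquad∎$$

For an arbitrary random unitary $U$, let $\delta_t(U)$ denote the same distance from Haar twirling.

**Proposition 6.2.**

1. *Let $U$ be a product of $k$ independent steps $K$, with no Hadamard transforms. Then $\delta_2(U)\ge\frac{d-1}{d+1}\lambda^k$. If $b^k<d$, then $\sup_t\delta_t(U)=1$.*
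2. *If $U$ takes values in a countable union of $C^1$ images of $\mathbb R^N$, where $N<2d-2$, then $\sup_t\delta_t(U)=1$.*

*Proof.* The bound on $\delta_2(U)$ follows from the eigenvalue $\lambda$ computed above.

For the other claims, note that a suitable measurement of $|\psi\rangle^{\otimes t}$ estimates the line $[\psi]\in\mathbb{CP}^{d-1}$ with error tending to zero in probability as $t\to\infty$. So, for every continuous $f:\mathbb{CP}^{d-1}\to[0,1]$, the expectation of $f([Ue_1])$ is within $\sup_t\delta_t(U)$ of the uniform average of $f$. Thus $\sup_t\delta_t(U)$ is at least the total variation distance between $[Ue_1]$ and the uniform law.

If $b^k<d$, the vector $Ue_1$ has a zero coordinate. In case (2), $[Ue_1]$ lies in a fixed null set, since $\mathbb{CP}^{d-1}$ has real dimension $2d-2$. In both cases the total variation distance is one. ∎

## 7 Scalable Non-Adaptive PRUs with Fewer Layers

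We use the notion of a non-adaptive scalable pseudorandom unitary on the symmetric subspace from [CLQ+26, Definition 7.2]. Its distinguishing advantage must be negligible in the security parameter $\zeta\ge2$, independently of the number $n$ of qubits.

**Corollary 7.1.** *If quantum-secure one-way functions exist, there is such a family whose circuits make $O(1+\log^2\zeta/n)$ evaluations of pseudorandom functions and permutations.*

*Proof.* If $n$ is below the constant threshold in Theorem 6.1, let the key describe a Haar unitary to the required precision. Otherwise, take $b=2^{16}$ and $k=14\lceil(\log_2\zeta)^2/n\rceil$. The statistical error is at most $2^{-(\log_2\zeta)^2}$ for every $t$.

To implement $W$ to error $2^{-(n+\zeta)}$, evaluate a random function with $\mathrm{poly}(n,\zeta)$ output bits on the block index. Apply the constant-size unitary that the output encodes, and then uncompute the function. Each permutation takes one forward and one inverse evaluation. The hybrid argument of [CLQ+26, Theorem 7.3] now replaces these random objects by pseudorandom ones. ∎
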